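\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.8cm]{geometry}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\that}{\widehat{\theta}}
\newcommand{\tbar}{\overline{\theta}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ps}[2]{\langle #1,#2\rangle}

\begin{document}

\title[A short proof for averaged projected sphere fitting]
{A short proof of the rate of convergence and asymptotic normality
of the averaged projected Robbins-Monro algorithm for sphere fitting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note gives a short, self-contained proof of the main results of
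Godichon-Baggioni and Portier on the recursive estimation of a truncated
sphere: the averaged projected Robbins-Monro estimator has a quadratic mean
error of order $1/n$ and is asymptotically normal. We write the usual Lyapunov
inequality at two points placed symmetrically around the parameter. The
projection and the Taylor remainder then both contribute with a favorable sign,
and can be dropped. The proof needs two moments of the data instead of twelve,
and it gives the exact limit of the normalized quadratic mean error.
\end{abstract}

\maketitle

\noindent\textbf{Keywords.} Stochastic approximation, Projection,
Polyak-Ruppert averaging, Sphere fitting, Central limit theorem.

\section{Introduction}

A depth sensor aimed at a spherical object returns noisy points on the visible
part of its surface, from which one wants to recover the center and the radius.
Iterative fitting methods, such as those of \cite{Landau} and \cite{BP}, go
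through the whole sample at each step. Godichon-Baggioni and Portier \cite{GP}
proposed a recursive method. Since the least squares criterion is not convex,
they project a Robbins-Monro algorithm \cite{RM} on a compact neighborhood $\K$
of the parameter $\theta$, and then average the iterates. Their main results
\cite[Theorems 4.3 and 4.4]{GP} state that, if the data have a moment of order
twelve, the average $\tbar_n$ satisfies
$\E\norm{\tbar_n-\theta}^2\leq C/n$ and a central limit theorem.

Averaging is due to Ruppert \cite{Ruppert} and to Polyak and Juditsky
\cite{PJ}, and it is mostly analyzed in one of two ways. The first one
\cite{PJ} compares the algorithm with a linear recursion, which is solved by
means of products of matrices; see \cite[Section 12.3]{Chewi} for a recent
exposition and \cite{DDJ} for an extension to constrained problems. As long as
only the limit law is sought, a projection which acts finitely many times is
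harmless and high moments are not needed. This localization does not, however,
control the quadratic mean error.

The second one sums the linearized recursion by parts \cite{Pelletier,BM}. To
obtain a bound in quadratic mean, one estimates the sum of the Taylor remainders
through the fourth moments of the iterates, as in \cite{BM,GB,GWW}. The spectral
method of \cite{GaPa}, which gives the sharp constant, also starts from these
fourth moments. The projection adds a further sum of error terms, and it is to
bound this sum that \cite{GP} climbs by induction to the moment of order twelve.

We keep the summation by parts, but we estimate neither of these two sums. For a
small fixed vector $v$, we follow along the algorithm the function
\begin{equation}\label{deff}
f(y)=\tfrac12\norm{y-\theta-v}^2-\tfrac12\norm{v}^2
=-\ps{v}{y-\theta}+\tfrac12\norm{y-\theta}^2 .
\end{equation}
Its linear part yields the linearized recursion in the direction $v$. Its
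quadratic part has a negative drift, which outweighs the Taylor remainder
because $v$ is small. Finally, $f$ measures the distance to a point of $\K$, so
the projection can only decrease it. We get an inequality instead of an
identity, and changing $v$ into $-v$ gives the opposite inequality. It follows
that $\tbar_n-\theta$ is a mean of independent and identically distributed
(i.i.d.) vectors, up to an error $o(n^{-1/2})$ in $L^2$. Both results of
\cite{GP} can be read from this expansion.

The argument involves no moment of order higher than two, no product of
matrices, no stopping time and no martingale central limit theorem. The only
limit theorems taken for granted are dominated convergence, the almost sure
convergence of nonnegative supermartingales, and the central limit theorem for
square integrable i.i.d.\ vectors with Slutsky's lemma.

The one-step inequality with an arbitrary reference point is standard for
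projected gradient methods \cite{Zinkevich,NJLS}, and bounding a sum along a
trajectory by a drift inequality is classical for Markov chains
\cite[Chapter 14]{MT}. What seems to be new is the use of the reference points
$\theta\pm v$ to obtain the first order expansion of the average.

Sections 2 and 3 recall the model and the algorithms, and Section 4 states the
results, numbered as in the arXiv version of \cite{GP}. Section 5 concludes. The
two appendices contain the proofs, in which no result of \cite{GP} is assumed.

\section{Framework and assumptions}

Let $d\geq2$. We observe independent copies $X_1,X_2,\ldots$ of
\[
X=\mu+r\,W\,U_\Omega ,
\]
where $\mu\in\R^d$, $r>0$, $W$ is a positive random variable, and $U_\Omega$ is
independent of $W$ and uniform on a subset $\Omega$ of the unit sphere of
positive surface measure. We set $r^\star=r\,\E[W]$ and $m=\E[U_\Omega]$, so
that $\E[X]=\mu+r^\star m$. The parameter to be estimated is
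$\theta=(\mu,r^\star)\in\R^{d+1}$.

For $x\neq0$, the gradient and the Hessian of the Euclidean norm are
\[
u(x)=\frac{x}{\norm{x}},\qquad J(x)=\frac{I_d-u(x)u(x)^T}{\norm{x}} .
\]
We give them the value $0$ at $x=0$, which has no consequence since $X$ has no
atom, and we put $\Gamma(z)=\E[J(X-z)]$. Our assumptions are the first three of
\cite{GP}.
\begin{itemize}
\item \textbf{Assumption [A1].} $\E\big[\norm{X-\mu}^{-2}\big]<\infty$.
\item \textbf{Assumption [A2].} $\E\big[\norm{X-\mu}^{2}\big]<\infty$.
\item \textbf{Assumption [A3].} For some $R_\mu>0$, $R_r>0$ and
$A\in(\norm{m}^2,1)$,
\[
\lambda:=\sup_{\norm{z-\mu}\leq R_\mu}\lambda_{\max}\big(\Gamma(z)\big)
<\frac{1-\norm{m}^2/A}{r^\star+\frac32R_r},
\]
where $\lambda_{\max}$ stands for the largest eigenvalue.
\end{itemize}

\section{The algorithms}

For $y=(z,a)\in\R^d\times\R$, the gradient in $y$ of the loss
$\frac12(\norm{x-z}-a)^2$ and its mean are
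\begin{equation}\label{defh}
h(x,y)=\begin{pmatrix}z-x+a\,u(x-z)\\ a-\norm{x-z}\end{pmatrix},
\qquad \Phi(y)=\E[h(X,y)].
\end{equation}
(Omitting the factor $\frac12$ in the loss only doubles the steps below.) The
vector $h(X,\theta)=(r^\star-rW)(U_\Omega,1)$ is centered by independence. The
matrices which appear in the limit are
\[
\Sigma=\E\big[h(X,\theta)h(X,\theta)^T\big],\qquad
\Gamma_\theta=\begin{pmatrix}I_d-r^\star\Gamma(\mu)&m\\ m^T&1\end{pmatrix}.
\]

\subsection{The projected Robbins-Monro algorithm}

As in \cite{GP}, we fix a compact convex set
\[
\K\subset\{(z,a):\ \norm{z-\mu}\leq R_\mu,\ |a-r^\star|\leq R_r\}
\]
having $\theta$ in its interior, and call $d_{\min}>0$ the distance from
$\theta$ to the boundary $\partial\K$. The projection $\pi$ is any $1$-Lipschitz
map which fixes the points of $\K$ and sends the other points to $\partial\K$.
It is defined on $\R^{d+1}$, or at least on $\K$ and wherever the algorithm
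needs it. The iterates are
\begin{equation}\label{prm}
\that_{n+1}=\pi\big(\that_n-\gamma_n\,h(X_{n+1},\that_n)\big),
\end{equation}
where $\that_1\in\K$ is independent of $(X_n)_{n\geq2}$, and the steps
$\gamma_n>0$ satisfy $\sum\gamma_n=\infty$ and $\sum\gamma_n^2<\infty$.

Since $\K$ is bounded, \eqref{defh} gives a constant $C_\K$ such that
\begin{equation}\label{envelope}
\sup_{y\in\K}\norm{h(x,y)}\leq L(x):=C_\K(1+\norm{x-\mu}),
\end{equation}
and $M:=\E[L(X)^2]$ is finite by [A2]. The next statement gathers what we need
about $\Phi$. It corresponds to Propositions 3.1 and A.1 of \cite{GP}, and we
prove it in Appendix~\ref{appA}.

\begin{prop}\label{prop}
Under [A1] to [A3], one can find $c>0$ and $C_\theta>0$ such that, for every
$y\in\K$,
\begin{align}
\ps{\Phi(y)}{y-\theta}&\geq c\,\norm{y-\theta}^2,\label{mono}\\
\norm{\Phi(y)-\Gamma_\theta(y-\theta)}&\leq C_\theta\norm{y-\theta}^2.
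\label{taylor}
\end{align}
Moreover, $\Gamma_\theta$ is positive definite.
\end{prop}

The last assertion is Assumption [A4] of \cite{GP}, which therefore does not
have to be imposed.

\subsection{The averaged algorithm}

The estimator of interest is
\[
\tbar_n=\frac1n\sum_{k=1}^n\that_k ,
\]
which is updated online by
$\tbar_{n+1}=\tbar_n+(\that_{n+1}-\tbar_n)/(n+1)$.

\section{Convergence properties}\label{results}

We begin with the iterates themselves. Let $E_n$ be the event that the
projection acts at step $n$, that is,
$\that_n-\gamma_nh(X_{n+1},\that_n)\notin\K$.

\begin{thm}\label{thas}
Under [A1] to [A3], almost surely, $\that_n\to\theta$ and only finitely many of
the events $E_n$ occur.
\end{thm}

In the remaining statements, the steps are
\begin{equation}\label{steps}
\gamma_n=c_\gamma n^{-\alpha},\qquad c_\gamma>0,\quad 1/2<\alpha<1 .
\end{equation}

\begin{thm}\label{thlp}
Assume [A1] to [A3] and \eqref{steps}. Let $p\geq1$ be an integer with
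$\E\norm{X-\mu}^{2p}<\infty$, for instance $p=1$. Then, for some constant $C_p$
and every $n\geq1$,
\[
\E\norm{\that_n-\theta}^{2p}\leq\frac{C_p}{n^{p\alpha}},\qquad
\mathbb{P}[E_n]\leq\frac{C_p}{d_{\min}^{2p}\,n^{p\alpha}} .
\]
\end{thm}

From these two theorems we shall use only that $\that_n\to\theta$ almost surely
and that $\E\norm{\that_n-\theta}^2=O(n^{-\alpha})$. The rest is included so as
to recover all four theorems of \cite{GP}. We come to the main result.

\begin{thm}\label{thmain}
Assume [A1] to [A3] and \eqref{steps}. Then
\begin{equation}\label{expansion}
\sqrt n\,(\tbar_n-\theta)
+\frac1{\sqrt n}\sum_{k=1}^n\Gamma_\theta^{-1}h(X_{k+1},\theta)
\xrightarrow[n\to\infty]{L^2}0 .
\end{equation}
In particular, $n\,\E\norm{\tbar_n-\theta}^2$ tends to
$\operatorname{tr}(\Gamma_\theta^{-1}\Sigma\,\Gamma_\theta^{-1})$ and, for some
constant $C$ and every $n\geq1$,
\[
\E\norm{\tbar_n-\theta}^2\leq\frac Cn .
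\]
\end{thm}

The limit law is an immediate consequence of \eqref{expansion}.

\begin{thm}\label{thclt}
Assume [A1] to [A3] and \eqref{steps}. Then
\[
\sqrt n\,(\tbar_n-\theta)\xrightarrow[n\to\infty]{\mathcal L}
\mathcal N\big(0,\Gamma_\theta^{-1}\Sigma\,\Gamma_\theta^{-1}\big).
\]
\end{thm}

\begin{rem}
Theorems 4.3 and 4.4 of \cite{GP} also require
$\E\norm{X-\mu}^{12}<\infty$. The condition [A2] which remains here is needed
for $\Sigma$ to exist, since
$\operatorname{tr}\Sigma=2r^2\operatorname{Var}(W)$.
\end{rem}

\section{Conclusion}

A single inequality governs both algorithms. Written at $\theta$, it gives the
consistency and the rate of the iterates; written at $\theta\pm v$, it gives the
expansion of their average. The sphere enters Appendix~\ref{appB} only through
Proposition~\ref{prop}, the bound \eqref{envelope} and the almost sure
continuity of $h(X,\cdot)$ at $\theta$. The proof thus applies to any projected
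Robbins-Monro algorithm with an interior target and these three properties. We
do not give a rate in \eqref{expansion}; for second order terms under stronger
moment conditions, see \cite{BM,GaPa}.

\appendix

\section{Convexity estimates and proof of Proposition \ref{prop}}\label{appA}

Let $y=(z,a)\in\K$, and write $y-\theta=(w,b)$.

\begin{proof}[Proof of \eqref{mono}]
We follow the computation of \cite{GP}. Let $\varphi(t)=\norm{X-\mu-tw}$. If
$w\neq0$, then almost surely $U_\Omega$ is not parallel to $w$, because
$d\geq2$. In all cases, $\varphi$ is therefore almost surely smooth, with
\[
\varphi'(t)=-\ps{u(X-\mu-tw)}{w},\qquad
\varphi''(t)=w^TJ(X-\mu-tw)\,w\geq0 .
\]
For $t\in[0,1]$ we have $\E[\varphi''(t)]\leq\lambda\norm{w}^2$. Taylor's
formula with integral remainder and Tonelli's theorem give
\[
\E[\varphi'(1)]=-\ps{m}{w}+s_1,\qquad
\E[\varphi(1)]=r^\star-\ps{m}{w}+s_2,
\]
with $0\leq s_1\leq\lambda\norm{w}^2$ and
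$0\leq s_2\leq\lambda\norm{w}^2/2$. Hence, by \eqref{defh},
\begin{align*}
\ps{\Phi(y)}{y-\theta}
&=\ps{w-r^\star m}{w}-a\,\E[\varphi'(1)]+b\,\big(a-\E[\varphi(1)]\big)\\
&=\norm{w}^2+2b\ps{m}{w}+b^2-as_1-bs_2\\
&\geq\Big(1-\frac{\norm{m}^2}{A}
-\big(r^\star+\tfrac32R_r\big)\lambda\Big)\norm{w}^2+(1-A)\,b^2 ,
\end{align*}
where we used $2|b\ps{m}{w}|\leq Ab^2+\norm{m}^2\norm{w}^2/A$,
$a\leq r^\star+R_r$ and $b\leq R_r$. Both coefficients are positive by [A3].
\end{proof}

\begin{proof}[Proof of \eqref{taylor} and of the last assertion]
There is a constant $\kappa$ such that, for all $x\neq0$ and all $w$ in $\R^d$,
\begin{align*}
\big|\,\norm{x-w}-\norm{x}+\ps{u(x)}{w}\big|
&\leq\kappa\,\norm{w}^2/\norm{x},\\
\norm{u(x-w)-u(x)+J(x)w}&\leq\kappa\,\norm{w}^2/\norm{x}^2 .
\end{align*}
Indeed, by homogeneity in $(x,w)$ we may take $\norm{x}=1$. If
$\norm{w}\leq1/2$, this is Taylor's formula in the shell
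$1/2\leq\norm{\cdot}\leq3/2$. Otherwise, both left-hand sides are at most
$2+2\norm{w}\leq12\norm{w}^2$.

Take $x=X-\mu$ and integrate. By [A1],
\begin{align*}
\E\norm{X-z}&=r^\star-\ps{m}{w}+O(\norm{w}^2),\\
\E[u(X-z)]&=m-\Gamma(\mu)w+O(\norm{w}^2).
\end{align*}
Since $a=r^\star+b$ is bounded, we obtain, uniformly on $\K$,
\begin{align*}
\Phi(y)&=\begin{pmatrix}w-r^\star m+(r^\star+b)(m-\Gamma(\mu)w)\\
b+\ps{m}{w}\end{pmatrix}+O(\norm{w}^2)\\
&=\Gamma_\theta(y-\theta)+O\big(\norm{w}^2+|b|\,\norm{w}\big),
\end{align*}
which is \eqref{taylor}. Finally, let $\xi\in\R^{d+1}$. Applying \eqref{mono}
and \eqref{taylor} at $y=\theta+t\xi$ and letting $t\to0$, we get
$\ps{\Gamma_\theta\xi}{\xi}\geq c\norm{\xi}^2$.
\end{proof}

\section{Proofs of the results of Section \ref{results}}\label{appB}

We write $e_n=\that_n-\theta$ and $\F_n=\sigma(\that_1,X_2,\ldots,X_n)$, and
$\norm{\cdot}_2$ is the norm of $L^2$. If $\norm{v}\leq d_{\min}$, the point
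$\theta+v$ lies in $\K$ and is fixed by the $1$-Lipschitz map $\pi$. Therefore
\begin{equation}\label{contract}
\norm{e_{n+1}-v}\leq\norm{e_n-v-\gamma_nh(X_{n+1},\that_n)} .
\end{equation}
Squaring, and using \eqref{envelope} and the independence of $X_{n+1}$ and
$\F_n$, we get
\begin{equation}\label{basic}
\E\big[\norm{e_{n+1}-v}^2\,\big|\,\F_n\big]
\leq\norm{e_n-v}^2-2\gamma_n\ps{\Phi(\that_n)}{e_n-v}+M\gamma_n^2 .
\end{equation}
For $v=0$, this and \eqref{mono} give
\begin{equation}\label{basic0}
\E\big[\norm{e_{n+1}}^2\,\big|\,\F_n\big]
\leq(1-2c\gamma_n)\norm{e_n}^2+M\gamma_n^2 .
\end{equation}
The first two proofs are the classical arguments of Robbins and Siegmund
\cite{RS} and of Chung \cite{Chung}.

\begin{proof}[Proof of Theorem \ref{thas}]
By \eqref{basic0}, the sequence
\[
\norm{e_n}^2+2c\sum_{k<n}\gamma_k\norm{e_k}^2+M\sum_{k\geq n}\gamma_k^2
\]
is a nonnegative supermartingale, so it has almost surely a finite limit. Then
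$\sum\gamma_k\norm{e_k}^2$ is finite and $\norm{e_n}^2$ converges. Its limit is
$0$ because $\sum\gamma_k=\infty$. On $E_n$ we have
$\norm{e_{n+1}}\geq d_{\min}$, whence the second assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thlp}]
Let $q_n=\E\norm{e_n}^{2p}$. We claim that, for some constant $B$,
\begin{equation}\label{rec}
q_{n+1}\leq(1-c\gamma_n)\,q_n+B\gamma_n^{p+1} .
\end{equation}
For $p=1$ this follows from \eqref{basic0}; the other values are treated below.
As $\alpha<1$, there is $n_0$ such that $c\gamma_n\leq1$ and
$(1-c\gamma_n/2)\gamma_n^p\leq\gamma_{n+1}^p$ for $n\geq n_0$. Choose
$D\geq2B/c$ such that $q_n\leq D\gamma_n^p$ for $n\leq n_0$. If this bound holds
at some $n\geq n_0$, then \eqref{rec} gives
$q_{n+1}\leq D(1-c\gamma_n/2)\gamma_n^p\leq D\gamma_{n+1}^p$. It thus holds for
all $n$. By Markov's inequality, $\mathbb{P}[E_n]\leq q_{n+1}/d_{\min}^{2p}$.

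\medskip
\noindent\textbf{Inequality \eqref{rec} for $p\geq2$ (not used afterwards).}
The Hessian of $\norm{\cdot}^{2p}$ at $x$ has norm $2p(2p-1)\norm{x}^{2p-2}$.
Taylor's formula thus gives a constant $B_1$ such that, for all vectors $e$ and
$\xi$,
\[
\norm{e-\xi}^{2p}\leq\norm{e}^{2p}-2p\norm{e}^{2p-2}\ps{e}{\xi}
+B_1\big(\norm{e}^{2p-2}\norm{\xi}^2+\norm{\xi}^{2p}\big).
\]
By \eqref{contract} with $v=0$, \eqref{mono} and $\E[L(X)^{2p}]<\infty$, there
is then a constant $B_2$ such that
\[
\E\big[\norm{e_{n+1}}^{2p}\,\big|\,\F_n\big]\leq(1-2pc\gamma_n)\norm{e_n}^{2p}
+B_2\gamma_n^2\norm{e_n}^{2p-2}+B_2\gamma_n^{2p}.
\]
The middle term is at most $c\gamma_n\norm{e_n}^{2p}$ if
$c\norm{e_n}^2\geq B_2\gamma_n$, and at most $B_2^pc^{1-p}\gamma_n^{p+1}$
otherwise. The last term is $O(\gamma_n^{p+1})$. Taking expectations proves
\eqref{rec}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thmain}]
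The vectors $\varepsilon_k=h(X_{k+1},\theta)$ are i.i.d.\ and centered, with
covariance $\Sigma$. As $\Gamma_\theta$ is invertible, \eqref{expansion} amounts
to $\norm{S_n}_2=o(\sqrt n)$, where
\[
S_n=\sum_{k=1}^n(\Gamma_\theta e_k+\varepsilon_k).
\]
Fix $v\in\R^{d+1}$ with $\norm{v}\leq\min(d_{\min},c/C_\theta)$. The function
$f(y)=\frac12\norm{y-\theta-v}^2-\frac12\norm{v}^2$ of \eqref{deff} vanishes at
$\theta$ and is Lipschitz on $\K$, say with constant $\ell$. Set
\[
Y_k=\frac{f(\that_{k+1})-f(\that_k)}{\gamma_k},\qquad
Z_k=Y_k-\ps{v}{\varepsilon_k}.
\]

\medskip
\noindent\textbf{The drift of $Y_k$.}
By \eqref{basic}, Proposition \ref{prop} and the choice of $v$,
\begin{align}
\E[Y_k\,|\,\F_k]
&\leq\ps{\Phi(\that_k)}{v}-\ps{\Phi(\that_k)}{e_k}+M\gamma_k\notag\\
&\leq\ps{v}{\Gamma_\theta e_k}+(C_\theta\norm{v}-c)\norm{e_k}^2+M\gamma_k
\notag\\
&\leq\ps{v}{\Gamma_\theta e_k}+M\gamma_k .\label{drift}
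\end{align}
Now $\E[Y_k\,|\,\F_k]=\E[Z_k\,|\,\F_k]$ and $\ps{v}{\varepsilon_k}=Y_k-Z_k$.
Summing \eqref{drift} therefore gives
\begin{equation}\label{onesided}
-\ps{v}{S_n}\leq T_n(v):=M\sum_{k=1}^n\gamma_k-\sum_{k=1}^nY_k
+\sum_{k=1}^n\big(Z_k-\E[Z_k\,|\,\F_k]\big).
\end{equation}
We show that $\norm{T_n(v)}_2=o(\sqrt n)$. The first sum is
$O(n^{1-\alpha})$, which is $o(\sqrt n)$ since $\alpha>1/2$.

\medskip
\noindent\textbf{The sum of the $Y_k$.}
Summing by parts, with the convention $1/\gamma_0=0$,
\[
\sum_{k=1}^nY_k=\frac{f(\that_{n+1})}{\gamma_n}
-\sum_{k=1}^n\Big(\frac1{\gamma_k}-\frac1{\gamma_{k-1}}\Big)f(\that_k).
\]
Here $1/\gamma_k-1/\gamma_{k-1}=O(k^{\alpha-1})$, and
$\norm{f(\that_k)}_2\leq\ell\norm{e_k}_2=O(k^{-\alpha/2})$ by
Theorem~\ref{thlp} with $p=1$. The $L^2$ norm of the sum is thus
$O(n^{\alpha/2})$, which is $o(\sqrt n)$ since $\alpha<1$.

\medskip
\noindent\textbf{The martingale term.}
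The terms of the last sum in \eqref{onesided} are orthogonal, so its second
moment is at most $\sum_{k\leq n}\E[Z_k^2]$. It is enough to check that
$\E[Z_k^2]\to0$. Take $X$ independent of the whole sequence $(\that_k)$, and put
$H_k=h(X,\that_k)$. The pairs $(X_{k+1},\that_k)$ and $(X,\that_k)$ have the
same law, so $Z_k$ has the same law as
\[
Z_k'=\frac{f\big(\pi(\that_k-\gamma_kH_k)\big)-f(\that_k)}{\gamma_k}
-\ps{v}{h(X,\theta)} .
\]
As $f\circ\pi$ is $\ell$-Lipschitz and $\pi(\that_k)=\that_k$, we have
$|Z_k'|\leq(\ell+\norm{v})L(X)$, which is square integrable. Almost surely,
$\that_k\to\theta$ by Theorem \ref{thas}, and then $H_k\to h(X,\theta)$ because
$X\neq\mu$. In particular $\that_k-\gamma_kH_k$ tends to $\theta$, so it lies in
$\K$ for $k$ large enough. For such $k$,
\[
Z_k'=\ps{v-e_k}{H_k}+\tfrac12\gamma_k\norm{H_k}^2-\ps{v}{h(X,\theta)},
\]
which tends to $0$. By dominated convergence,
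$\E[Z_k^2]=\E[(Z_k')^2]\to0$.

\medskip
\noindent\textbf{End of the proof.}
Inequality \eqref{onesided} holds for $v$ and for $-v$, so that
\[
|\ps{v}{S_n}|\leq|T_n(v)|+|T_n(-v)| ,
\]
and the right-hand side is $o(\sqrt n)$ in $L^2$. Taking for $v$ small multiples
of the $d+1$ coordinate vectors, we get $\norm{S_n}_2=o(\sqrt n)$, that is,
\eqref{expansion}.

For every $n$, the vector
$n^{-1/2}\sum_{k\leq n}\Gamma_\theta^{-1}\varepsilon_k$ is centered with
covariance $\Gamma_\theta^{-1}\Sigma\,\Gamma_\theta^{-1}$. By \eqref{expansion},
the finite numbers $n\,\E\norm{\tbar_n-\theta}^2$ converge to the trace of this
matrix, and hence are bounded.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thclt}]
The vectors $-\Gamma_\theta^{-1}\varepsilon_k$ are i.i.d.\ and centered, with
covariance $\Gamma_\theta^{-1}\Sigma\,\Gamma_\theta^{-1}$. The result follows
from the classical central limit theorem, \eqref{expansion} and Slutsky's lemma.
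\end{proof}

\begin{thebibliography}{99}

\bibitem{BM} F. Bach and E. Moulines. Non-asymptotic analysis of stochastic
approximation algorithms for machine learning. \emph{Advances in Neural
Information Processing Systems} 24, 2011.

\bibitem{BP} D. Brazey and B. Portier. A new spherical mixture model for head
detection in depth images. \emph{SIAM J. Imaging Sci.} 7, 2014.

\bibitem{Chewi} S. Chewi. Lectures on optimization. arXiv:2605.07006, 2026.

\bibitem{Chung} K. L. Chung. On a stochastic approximation method.
\emph{Ann. Math. Statist.} 25, 1954.

\bibitem{DDJ} D. Davis, D. Drusvyatskiy and L. Jiang. Asymptotic normality and
optimality in nonsmooth stochastic approximation. arXiv:2301.06632, 2023.

\bibitem{GaPa} S. Gadat and F. Panloup. Optimal non-asymptotic bound of the
Ruppert-Polyak averaging without strong convexity. arXiv:1709.03342, 2017.

\bibitem{GB} A. Godichon-Baggioni. $L^p$ and almost sure rates of convergence of
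averaged stochastic gradient algorithms: locally strongly convex objective.
arXiv:1609.05479, 2016.

\bibitem{GP} A. Godichon-Baggioni and B. Portier. An averaged projected
Robbins-Monro algorithm for estimating the parameters of a truncated spherical
distribution. arXiv:1606.04276, 2016.

\bibitem{GWW} A. Godichon-Baggioni, N. Werge and O. Wintenberger. Non-asymptotic
analysis of stochastic approximation algorithms for streaming data.
arXiv:2109.07117, 2021.

\bibitem{Landau} U. M. Landau. Estimation of a circular arc center and its
radius. \emph{Computer Vision, Graphics, and Image Processing} 38, 1987.

\bibitem{MT} S. P. Meyn and R. L. Tweedie. \emph{Markov Chains and Stochastic
Stability}. Springer, 1993.

\bibitem{NJLS} A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust
stochastic approximation approach to stochastic programming.
\emph{SIAM J. Optim.} 19, 2009.

\bibitem{Pelletier} M. Pelletier. Asymptotic almost sure efficiency of averaged
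stochastic algorithms. \emph{SIAM J. Control Optim.} 39, 2000.

\bibitem{PJ} B. T. Polyak and A. B. Juditsky. Acceleration of stochastic
approximation by averaging. \emph{SIAM J. Control Optim.} 30, 1992.

\bibitem{RM} H. Robbins and S. Monro. A stochastic approximation method.
\emph{Ann. Math. Statist.} 22, 1951.

\bibitem{RS} H. Robbins and D. Siegmund. A convergence theorem for non negative
almost supermartingales and some applications. In \emph{Optimizing Methods in
Statistics}, Academic Press, 1971.

\bibitem{Ruppert} D. Ruppert. Efficient estimations from a slowly convergent
Robbins-Monro process. Technical report, Cornell University, 1988.

\bibitem{Zinkevich} M. Zinkevich. Online convex programming and generalized
infinitesimal gradient ascent. \emph{Proceedings of the 20th International
Conference on Machine Learning}, 2003.

\end{thebibliography}

\end{document}
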